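# A sharp threshold for convergence of the iterates of Riemannian conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorems for the Fletcher–Reeves method, the Dai–Yuan method and Zhu's nonmonotone method on the Stiefel manifold conclude only that $\liminf\|\nabla f(x_k)\|=0$. We show that the lower limit cannot be replaced by a limit, even for polynomial objectives. Consider Zhu's algorithm with Armijo constant $\delta<1/4$, memory $m\ge1$, backtracking factor $\lambda<1/(1+\sqrt m)$ and $\alpha_{\min}\le\lambda\alpha_{\max}$. We construct a joint diagonalization problem with a Morse objective, and admissible initial steplengths, for which the iterates have a noncritical accumulation point. The constant $1/4$ is sharp for $m=1$. If $m=1$ and $\delta>1/4$, every run converges to a single critical point, provided that the objective is a smooth Morse–Bott function with a compact level set and the vector transport is nonexpansive. For the Dai–Yuan method with Wolfe constants $c_1,c_2$, the corresponding threshold is $4c_1=1+c_2$. We also obtain polynomial counterexamples for the Fletcher–Reeves method with strong Wolfe steps when $c_1\le1/4$ and $2-\sqrt3<c_2<1/2$.

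**Keywords** Riemannian optimization, Stiefel manifold, conjugate gradient method, convergence of iterates, Cayley transform, Morse–Bott function

**Mathematics Subject Classification (2020)** 49M37 65K05 90C30

## 1 Introduction

This paper concerns the long-run behavior of conjugate gradient methods for the problem

$$\min f(X)\quad\text{s.t.}\quad X\in\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}: X^\top X=I\},\tag{1}$$

and for its analogue on a general Riemannian manifold. Zhu [18] proposed an algorithm for (1) that combines the Cayley retraction [17], two nonexpansive vector transports and Dai's nonmonotone conjugate gradient method [4]. Its convergence theorem states that

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.\tag{2}$$

The classical analyses of the Fletcher–Reeves method [3] and the Dai–Yuan method [5] end with the same conclusion, as do their Riemannian versions [12, 13, 14, 15].

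Statement (2) does not say whether every accumulation point is critical, or whether the iterates converge. For line search methods that satisfy an angle condition, Absil, Mahony and Andrews [1] proved that bounded iterates converge whenever $f$ is analytic. All the test problems in [18] are polynomial, so one might expect the same here. However, conjugate gradient directions can become almost orthogonal to the gradient, as Powell observed [10], and then the argument of [1] does not apply.

Nonconvergent runs are known for the Polak–Ribière method [11], for DFP and BFGS-type methods [6, 8], and for the Fletcher–Reeves and Dai–Yuan methods with vector-valued objectives [9]. None of those settings is covered by a theorem of the form (2). For the scalar methods considered here, we know of no published example with a noncritical accumulation point under the hypotheses that give (2).

We make two main contributions. First, we construct such examples with polynomial objectives (Theorem 1). The iterates circle a nondegenerate local minimizer, jump to a region where the gradient is bounded away from zero, and return, infinitely often. The example for Zhu's algorithm is a joint diagonalization problem, one of the test classes in [18]. It covers both Cayley transports and the values $\delta=10^{-4}$, $m=2$, $\lambda=0.2$, $\alpha_{\min}=10^{-20}$, $\alpha_{\max}=1$ used there. For the Dai–Yuan and Fletcher–Reeves methods, the construction also works in the Euclidean plane.

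Second, we prove convergence of the whole sequence on Morse–Bott functions for the complementary parameters (Theorem 2). Together the two theorems give the following thresholds.

| Method | Some run fails on a Morse polynomial | All runs converge under Assumption 2 |
|---|---|---|
| Zhu, with $m=1$, $\lambda<\frac12$, $\alpha_{\min}\le\lambda\alpha_{\max}$ | $\delta<1/4$ | $\delta>1/4$ |
| Dai–Yuan, with Wolfe steps | $4c_1<1+c_2$ | $4c_1>1+c_2$ |

Like (2), these results concern all runs that an algorithm permits. The counterexamples select steplengths within the permitted range. We do not claim that the Barzilai–Borwein implementation tested in [18] fails.

Section 2 recalls the methods and normalizes their search directions. Section 3 constructs the nonconvergent runs. Section 4 proves the convergence theorem and shows that smoothness alone is not enough. Section 5 contains conclusions.

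## 2 Preliminaries on Riemannian conjugate gradient methods

Let $R$ be a smooth retraction on a Riemannian manifold $\mathcal M$ and $\mathcal T$ a smooth vector transport associated with it [2]. Write $g_k=\nabla f(x_k)$ and $\mathcal T_k=\mathcal T_{\alpha_k\eta_k}$. We study the iteration

$$x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad \eta_0=-g_0,\qquad \eta_{k+1}=-g_{k+1}+\beta_{k+1}\mathcal T_k\eta_k .$$

The stopping tolerance is zero, and a *run* is an infinite sequence with all $g_k\ne0$. Put

$$\ell_k=\|\alpha_k\eta_k\|,\qquad \tau_k=\frac{\langle g_{k+1},\mathcal T_k\eta_k\rangle}{|\langle g_k,\eta_k\rangle|},\qquad F_k=\max\{f(x_k),\dots,f(x_{k-\min\{m-1,k\}})\}.$$

A positive $\tau_k$ means that the step overshoots. The sufficient decrease condition is

$$f(x_{k+1})\le F_k+\delta\alpha_k\langle g_k,\eta_k\rangle,\qquad 0<\delta<1.\tag{3}$$

We consider three methods.

**(Z)** Zhu's method [18, Algorithms 1 and 2] takes any $\beta_{k+1}\in[0,\beta^{\rm D}_{k+1}]$, where
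$$\beta^{\rm D}_{k+1}=\frac{\|g_{k+1}\|^2}{\max\{1+\tau_k,1\}\,|\langle g_k,\eta_k\rangle|}.$$
The steplength is $\alpha_k=\lambda^j\alpha_k^{\rm init}$, with $\lambda\in(0,1)$ and the least $j\ge0$ for which (3) holds. The value $\alpha_0^{\rm init}$ is an input. The later $\alpha_k^{\rm init}$ are arbitrary in $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$.

**(DY)** The Dai–Yuan method takes $\beta_{k+1}=\|g_{k+1}\|^2/((1+\tau_k)|\langle g_k,\eta_k\rangle|)$. Its steps satisfy the Wolfe conditions: (3) with $m=1$ and $\delta=c_1$, and $\tau_k\ge-c_2$, where $0<c_1<c_2<1$.

**(FR)** The Fletcher–Reeves method takes $\beta_{k+1}=\|g_{k+1}\|^2/\|g_k\|^2$. Its steps satisfy the strong Wolfe conditions: (3) with $m=1$ and $\delta=c_1$, and $|\tau_k|\le c_2$, where $c_1<c_2<1/2$.

The following lemma restates the basic computation of [4, 5].

**Lemma 1** *For (Z) and (DY), every $\eta_k$ is a descent direction. Let $u_k=\eta_k/|\langle g_k,\eta_k\rangle|$. There are $r_k\in[0,1]$ such that, with $\sigma_k=r_k\tau_k>-1$,*

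$$u_{k+1}=r_k\mathcal T_ku_k-(1+\sigma_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad |\langle g_{k+1},\eta_{k+1}\rangle|=\frac{\|g_{k+1}\|^2}{1+\sigma_k},\tag{4}$$

$$\|u_{k+1}\|^2=r_k^2\|\mathcal T_ku_k\|^2+\frac{1-\sigma_k^2}{\|g_{k+1}\|^2}.\tag{5}$$

*For (DY), $r_k=1$. For (Z), $r_k\le1+\sigma_k$, and $r_k=1$ if $\beta_{k+1}=\beta_{k+1}^{\rm D}$ and $\tau_k\ge0$.*

**Proof** Suppose that $\eta_k$ is a descent direction, and write $\beta_{k+1}=b\|g_{k+1}\|^2/|\langle g_k,\eta_k\rangle|$. In both methods $b\ge0$, $b(1+\tau_k)\le1$ and $1-b\tau_k>0$. Hence
$$\langle g_{k+1},\eta_{k+1}\rangle=-(1-b\tau_k)\|g_{k+1}\|^2<0.$$
Set $r_k=b/(1-b\tau_k)\in[0,1]$. Then $1+\sigma_k=1/(1-b\tau_k)$, which gives (4), and squaring gives (5). We have $r_k=1$ when $b=1/(1+\tau_k)$. For (Z), $b\le1$ gives $r_k\le1+\sigma_k$. □

For (FR) we normalize instead by $u_k=\eta_k/\|g_k\|^2$. In all cases put $\nu_k=-\langle g_k,u_k\rangle$. Then (FR), (DY), and (Z) with $r_k=1$ share the form

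$$u_{k+1}=\mathcal T_ku_k-\mu_k\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \|u_{k+1}\|^2=\|\mathcal T_ku_k\|^2+\frac{\nu_{k+1}^2-\tau_k^2\nu_k^2}{\|g_{k+1}\|^2}.\tag{6}$$

For (Z) and (DY), $\nu_k=1$ and $\mu_k=1+\tau_k$. For (FR), $\mu_k=1$, $\nu_0=1$ and $\nu_{k+1}=1-\tau_k\nu_k$, so that $\frac{1-2c_2}{1-c_2}\le\nu_k\le\frac1{1-c_2}<2$ [3]. Condition (3) becomes

$$f(x_{k+1})\le F_k-\delta\nu_k\ell_k/\|u_k\|.\tag{7}$$

Thus a step of length about one requires a decrease of only about $1/\|u_k\|$. Both theorems depend on whether $\|u_k\|$ can grow faster than the reciprocal of the remaining decrease in $f$.

## 3 Nonconvergent runs on the Stiefel manifold

In this section we make the following assumption.

**Assumption 1** *One of the following holds.*

- *The method is (Z) with $\beta_{k+1}=\beta^{\rm D}_{k+1}$, $\delta<1/4$, $\lambda<1/(1+\sqrt m)$ and $\alpha_{\min}\le\lambda\alpha_{\max}$.*
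- *The method is (DY) with $4c_1<1+c_2$.*
- *The method is (FR) with $c_1\le1/4$ and $2-\sqrt3<c_2<1/2$.*

Fix $\tau_-$, $\tau_+$, a weight $w$ and an exponent $\rho$ as follows.

| Method | $\tau_-$ | $\tau_+$ | $w(\tau)$ | $\rho$ |
|---|---|---|---|---|
| (Z) | $0$ | in $(\frac12,\,1-2\delta)$ | $1-\tau$ | $2$ |
| (DY) | $-c_2$ | in $(\frac{1-c_2}2,\,1-2c_1)$ | $1-\tau$ | $2$ |
| (FR) | $-c_2$ | $c_2$ | $\frac{1-\tau}{1+\tau}$ | $3$ |

For (DY) with $c_2>1/3$ we also require $\tau_+\le c_2$. In every case

$$-1<\tau_-\le0<\tau_+<1-2\delta,\qquad w(\tau_-)>\rho\,w(\tau_+).\tag{8}$$

Every step that we construct for (Z) has $\tau_k\ge0$, so (6) applies.

### 3.1 The objective functions

On $\mathrm{St}(3,1)=S^2$ with the Euclidean metric, the Cayley retraction is
$$R_x(\eta)=\left(I-\tfrac12W\right)^{-1}\left(I+\tfrac12W\right)x,\qquad W=\eta x^\top-x\eta^\top.$$
If $\|\eta\|=\ell$, it moves $x$ along a great circle through the distance $s=2\arctan(\ell/2)$. We call this half great circle the *ray* of $(x,\eta)$.

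Both transports of [18] carry $\eta$ to $\omega(s)$ times its parallel translate. Here $\omega=1$ for the isometric transport and $\omega=\cos^2(s/2)$ for the differentiated retraction. In the Euclidean plane, rays are half-lines, $s=\ell$ and $\omega=1$.

For $\Lambda>2$ and small $\varepsilon>0$, define on $S^2$

$$f(x)=x_1^2x_2^2+\Lambda x_1^2x_3^2+x_2^2x_3^2+\varepsilon(x_3^4-x_2^4),\tag{9}$$

and let $z_1,z_2,z_3$ be the coordinate vectors. Since $\|x\|=1$,

$$f(x)=\tfrac\Lambda2-\tfrac\Lambda2x_1^4-(\tfrac\Lambda2+\varepsilon)x_2^4-(\tfrac\Lambda2-\varepsilon)x_3^4-(\Lambda-1)\big((x_1x_2)^2+(x_2x_3)^2\big).$$

Up to a constant, this is a joint diagonalization objective $-\sum_{j=1}^5(x^\top A_jx)^2$.

For $\varepsilon=0$, the critical points are the six minimizers $\pm z_i$ and the twelve points $(\pm z_i\pm z_j)/\sqrt2$. The minimizers are nondegenerate. At each of the other points the Hessian is diagonal, with a negative entry along the coordinate circle and the entry $\Lambda$ or $2-\Lambda$ across it. Hence $f$ is a Morse function for small $\varepsilon$.

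In the plane we take $z_1=(0,0)$, $z_2=(1,0)$, $z_3=(0,1)$ and the coercive polynomial

$$f(x)=(x_1^2+\Lambda x_2^2)\,\|x-z_2\|^2\,\|x-z_3\|^2+\varepsilon(x_2^4-x_1^4).\tag{10}$$

In either setting, fix small closed discs $B_i$ around $z_i$, independent of $\varepsilon$. For small $\varepsilon$ the following properties hold.

- The Hessian of $f$ is uniformly positive definite on each $B_i$. At $z_1$ it equals $H=2\,\mathrm{diag}(1,\Lambda)$.
- The set $\{f\le2\varepsilon\}$ lies within $O(\sqrt\varepsilon)$ of the points $z_i$ and, on $S^2$, their antipodes.
- The minimum of $f$ on $B_1$ is $f(z_1)=0$. The minima on $B_2$ and $B_3$ are $-\varepsilon+O(\varepsilon^2)$ and $\varepsilon+O(\varepsilon^2)$.

In particular,

$$\|\nabla f\|\text{ is bounded away from zero on }B_2\cap\{f\ge0\}.\tag{11}$$

Fix a smooth orthonormal frame on each disc, aligned at $z_1$ with the axes of $H$. Let $\psi_k$ be the angle of $u_k$ in this frame.

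### 3.2 Short steps

In Sections 3.2 and 3.3, implied constants do not depend on $\varepsilon$. We drop the index $k$, mark the next iterate by a prime, and put

$$\theta=\frac1{\|u\|\|g\|},\qquad \kappa=\frac{\mathrm{Hess}f(x)[u,u]}{\|u\|^2}.$$

The vectors $u$ and $g$ are perpendicular up to an angle $O(\theta)$.

**Lemma 2** *Let $x\in B_1\cup B_2$, $0<f(x)\le2\varepsilon$ and $\tau\in[\tau_-,\tau_+]$, with $\varepsilon$ and $\theta$ sufficiently small. There is a step with $\tau_k=\tau$, depending continuously on $(x,u,\tau)$, that satisfies (7) and*

$$\ell=\frac{(1+\tau)\nu}{\kappa\|u\|}(1+O(\theta)),\qquad f(x)-f(x')=\frac{(1-\tau^2)\nu^2}{2\kappa\|u\|^2}(1+O(\theta)),\tag{12}$$

$$\log\frac{\|u'\|^2}{\|u\|^2}=\theta^2\big(\nu'^2-\tau^2\nu^2+O(\theta+\|g\|)\big),\qquad|\psi'-\psi|=\mu\theta\big(1+O(\theta+\|g\|)\big).\tag{13}$$

*We call it a short step. It changes $\|g\|$, $\kappa$ and $\theta$ by factors $1+O(\theta)$. Consecutive short steps turn $\psi$ in the same sense.*

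**Proof** Let $\phi(s)$ be the value of $f$ at distance $s$ along the ray. Then $\phi'(s)=-\nu/\|u\|+\kappa s+O(s^2)$, where $\kappa$ lies between two positive constants. The condition $\tau_k=\tau$ reads $\omega(s)\phi'(s)=\tau\nu/\|u\|$. Its left side is strictly increasing near zero, and $\omega=1+O(s^2)$. So it has a unique small solution, with $s=O(1/\|u\|)=O(\theta\|g\|)$. Solving for $s$ and integrating $\phi'$ gives (12).

The ratio of the decrease to $\nu\ell/\|u\|$ is $(1-\tau)/2+O(\theta)$. This exceeds $\delta$ by (8), so (7) holds.

In the frame, $g'=g+O(\theta\|g\|)$, and the transport changes the angle of $u$ by $O(s)$. The correction $-\mu g'/\|g'\|^2$ in (6) has length $\mu\theta\|u\|(1+O(\theta))$ and is perpendicular to $\mathcal Tu$ up to an angle $O(\theta)$. Together with (6), this proves (13). The directions of $u$ and $g$ both change by $O(\theta)$, so $-g$ stays on the same side of $u$. □

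### 3.3 Growth of the search direction

Near $z_1$, short steps follow the nearly elliptical level curves. Most of the decrease of $f$ occurs along the long sides, and most of the growth of $\|u\|$ occurs at the ends. We overshoot only along the long sides.

Put $\kappa(\psi)=2(\cos^2\psi+\Lambda\sin^2\psi)$. For a smooth $\pi$-periodic function $\bar\tau$ with values in $[\tau_-,\tau_+)$, define

$$A=\int_0^{2\pi}w(\bar\tau(\psi))\,\kappa(\psi)^{1/2}\,d\psi,\qquad B=\det H\int_0^{2\pi}w(\bar\tau(\psi))\,\kappa(\psi)^{-3/2}\,d\psi.$$

The function $h=\kappa^{1/2}$ satisfies $h+h''=(\det H)h^{-3}$. Hence the measures $\kappa^{1/2}d\psi$ and $(\det H)\kappa^{-3/2}d\psi$ have the same total mass, which is of order $\Lambda^{1/2}$.

Normalize both measures and let $\Lambda\to\infty$. The first tends to $\frac14|\sin\psi|\,d\psi$. The second concentrates at $\{0,\pi\}$, since its unnormalized density is $O(\Lambda^{-1/2})$ away from these points. Therefore

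$$\frac AB\longrightarrow\frac{1}{4\,w(\bar\tau(0))}\int_0^{2\pi}w(\bar\tau(\psi))\,|\sin\psi|\,d\psi .$$

Choose $\bar\tau(0)$ close to $\tau_+$, and $\bar\tau=\tau_-$ outside a small neighborhood of $\pi\mathbb Z$. By (8), we can then fix $\Lambda$ so that

$$A>\rho B.\tag{14}$$

**Lemma 3** *There is $\zeta\in(0,\tau_+]$, with $\bar\tau+\zeta\le\tau_+$, for which the following holds when $\varepsilon$ is small. Start in $B_1$ with $0<f\le2\varepsilon$ and $\theta$ small, and take short steps with any $\tau_k\in[\bar\tau(\psi_k),\bar\tau(\psi_k)+\zeta]$. Then the process continues forever, $\theta_k$ never exceeds a constant multiple of its initial value, $\psi_k$ makes infinitely many turns, and*

$$f(x_k)\to0,\qquad\theta_k\to0,\qquad\|u_k\|^2f(x_k)^\rho\to\infty.\tag{15}$$

**Proof** Write $\approx$ for equality up to a factor $1+O(\zeta+\theta+\sqrt\varepsilon)$. A unit vector $v\perp Hx$ in the plane satisfies $(v^\top Hv)\|Hx\|^2=(\det H)\,x^\top Hx$. Taylor expansion at $z_1$ therefore gives

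$$\kappa\approx\kappa(\psi),\qquad\kappa\|g\|^2\approx2f\det H,\qquad\theta\approx\frac{\kappa(\psi)^{1/2}}J,\quad\text{where }J=\|u\|\sqrt{2f\det H}.$$

For (Z) and (DY) we have $\nu'=\nu$, $\mu=(1+\tau)\nu$ and $w(\tau)=(1-\tau)\nu$.

For (FR), the error $d_k=\nu_k-1/(1+\tau_k)$ satisfies $d_{k+1}=-\tau_kd_k+O(\zeta+\theta)$ with $|\tau_k|<1/2$. So the same three relations hold with $\approx$, apart from a geometrically decaying transient. The transient contributes $O(\theta^2)$ to the sums over a turn below, which have order $\theta$.

By (12) and (13), one step gives

$$\Delta\log\|u\|^2\approx\frac{w(\bar\tau)\,\kappa^{1/2}}J|\Delta\psi|,\qquad\Delta\log\frac1f\approx\frac{(\det H)\,w(\bar\tau)\,\kappa^{-3/2}}J|\Delta\psi|.$$

It follows that $J$ changes by a factor $1+O(1/J)$ during one turn of $\psi$. Summing over the turn, $\log\|u\|^2$ increases by $\approx A/J$ and $\log(1/f)$ increases by $\approx B/J$.

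Take $\zeta$, $\varepsilon$ and the initial $\theta$ so small that, by (14), the ratio of these increases exceeds a fixed $\rho_1>\rho$. Since $\rho_1>1$, each turn increases $J$ by an amount between two positive constants. The estimates thus persist, $\theta_k\to0$, and the sum of $1/J$ over all turns diverges. Hence $f\to0$. Finally, $\|u\|^2f^{\rho_1}$ is bounded below, which gives (15). □

### 3.4 Jumps between the wells

We now fix a small $\varepsilon$; Section 3.5 imposes one more smallness condition on it. From here on, implied constants may depend on $\varepsilon$.

Let $x\in B_i$ with $f(x)\le2\varepsilon$, and let $j\ne i$. Let $L_j(x,u)$ be the smaller of $2\varepsilon$ and the minimum of $f$ on the part of the ray in $B_j$. Put

$$G_j(x,u)=f(x)-L_j(x,u)-6/\|u\|.$$

The function $L_j$ is Lipschitz in $(x,\psi)$, because $f>2\varepsilon$ near $\partial B_j$. Where $L_j<2\varepsilon$, strong convexity gives a unique minimizing point $y$, and $L_j$ is smooth. There $\nabla f(y)$ is normal to the ray, so $\partial_\psi L_j\neq0$ whenever $\nabla f(y)\ne0$.

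If $G_j\ge0$, we call the step from $x$ to $y$ a *jump*. It has $\tau=0$ and $\ell\le3$, so it satisfies (7). By (6), it gives $\|u'\|\ge\|u\|/3$. If $\|u\|\|g'\|\ge1$, it also gives $\|u'\|\le2\|u\|$.

For (Z) with $m\ge2$, we follow each jump $x_k\to x_{k+1}$ by $m-1$ *rising steps*. For $i=k+1,\dots,k+m-1$, move along the ray inside the disc until $f$ has increased by

$$\Delta_i\in\left[\tfrac12,\tfrac23\right]\cdot\big(f(x_k)-f(x_i)\big).\tag{16}$$

Our jumps for (Z) will have $G_j=O(1/\|u\|)$, with $\|u\|\|g\|^2$ arbitrarily large at the landing point. Then $\Delta_i$ has exact order $1/\|u\|$, and

$$\ell_i=(1+o(1))\sqrt{2\Delta_i/\kappa}=O(\|u\|^{-1/2})=o(\|g\|),\qquad0<\tau_i=O(\|u\|^{1/2}).\tag{17}$$

Condition (7) holds, since $F_i\ge f(x_k)$ and $\ell_i/\|u\|=o(\Delta_i)$. By (6) and (17), rising steps change $f$, $\|g\|$ and $\|u\|$ only by factors $1+o(1)$.

The run consists of Step 0, followed by Steps 1 and 2 repeated forever.

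**Step 0 (the start).** Near the minimizer of $f$ in $B_3$, the gradient is a local diffeomorphism. On a small closed curve where $\|\nabla f\|$ is constant, $u_0=-g_0/\|g_0\|^2$ therefore takes every direction and has an arbitrarily large length.

On this curve, $G_1<0$ when the ray misses $B_1$, and $G_1>0$ when it passes close to $z_1$. Choose $x_0$ with $G_1=0$ and jump. We land in $B_1$ with $f$ close to $\min_{B_3}f>0$ and with $\theta$ arbitrarily small.

**Step 1 (from $B_1$ to $B_2$).** Take the short steps of Lemma 3. We interrupt them in a late turn. In Steps 1 and 2, $o(1)$ refers to the index of that turn tending to infinity. By (15), $x_k\to z_1$ and $\|u\|f\to\infty$. In each late turn, $G_2$ is negative when the ray misses $B_2$ and positive when it passes close to the minimizer in $B_2$.

For (FR), $G_2$ changes by $O(\theta)$ per step, and $\theta=o(f)$ by (15) with $\rho=3$. Jump at an iterate where $G_2$ has just become nonnegative. The new value of $f$ is $1-o(1)$ times the old one.

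For (Z) and (DY) we have only $\rho=2$, so we aim more carefully. The rays from $z_1$ that meet the convex set $B_2\cap\{f\le0\}$ form an arc of directions. Let $\psi_*$ be the endpoint of this arc that the rotation reaches first. By (11), $b=|\partial_\psi L_2(z_1,\psi_*)|>0$.

A short step moves $x$ by $O(\theta\|g\|)=o(\theta)$. Hence, when $\psi=\psi_*+o(1)$, it increases $G_2$ by

$$(b+o(1))(1+\tau)\theta.\tag{18}$$

Fix an integer $N>4/\zeta$. As $\psi$ approaches $\psi_*$, stop at the first iterate with $G_2\ge-(N+4)b\theta$. By (18), this iterate also has $G_2\le-(N+1)b\theta$.

Now take $N$ short *aiming steps* with a common $\tau\in[0,\zeta]$. The final value of $G_2$ is continuous in $\tau$. It is negative for $\tau=0$ and positive for $\tau=\zeta$. Choose $\tau$ so that it is zero, and jump. By (18), at the start of each aiming step we have

$$L_2\ge f+b\theta/2.\tag{19}$$

For all three methods we arrive in $B_2$ with $f>0$ and with $\|u\|f$ arbitrarily large.

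**Step 2 (from $B_2$ to $B_1$).** Take short steps with any $\tau_k\in[0,\zeta]$, for at most two turns of $\psi$. By (11), $\theta$ has exact order $1/\|u\|$ as long as $f>0$. Two turns therefore take $O(\|u\|)$ steps, each of which changes $f$ and $\log\|u\|$ by $O(\|u\|^{-2})$. The total decrease of $f$ is $O(1/\|u\|)=o(f)$, so $f$ does stay positive.

During these turns the ray misses $B_1$ at some iterate, where $G_1<0$. At a later iterate it passes within $O(1/\|u\|)$ of $z_1$, where $G_1>0$. Each step changes $G_1$ by $O(1/\|u\|)$. So some intermediate iterate has $0\le G_1=O(1/\|u\|)$, and we jump there.

We land in $B_1$ with $f>0$, with $\|u\|f$ still arbitrarily large, and with $\theta=O(1/(\|u\|\sqrt f))=o(1)$. Lemma 3 applies again, so Step 1 can be repeated.

### 3.5 Compatibility with backtracking

For (Z), we must still show that backtracking returns the steps just constructed. The construction left some freedom. In each short step other than an aiming step, $\tau_k$ ranges over an interval of length $\zeta$. In each rising step, $\Delta_i$ ranges over (16). All the estimates above are uniform in these choices, which we make successively.

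**Lemma 4** *For (Z) on $S^2$, the run can be chosen so that the trial lengths $\lambda^{-j}\ell_k$ violate (7) for all $k\ge0$ and $j\ge1$. Moreover, $\sup_k\alpha_k<\infty$.*

**Proof** We take $\theta$ sufficiently small in Step 0 and interrupt each Step 1 sufficiently late.

First consider the slack $S_k=F_k-f(x_k)$. After a jump and its rising steps, the last $m$ function values are increasing, so the slack is zero. By (12), at the start of every short step or jump,

$$S_k\le\frac{(m-1)(1+O(\theta))}{2\kappa\|u_k\|^2}.\tag{20}$$

At a rising step, $S_i\le(2+o(1))\Delta_i$. In all cases $S_k=O(1/\|u_k\|)$.

Since $F_k\le2\varepsilon$, an acceptable trial point must lie in one of the discs $\pm B_i$. There are three possibilities.

*The disc containing $x_k$.* For a short step, put $z=(1+\tau_k)/\lambda\ge1/\lambda>1+\sqrt m$. The trial length $\ell_k/\lambda$ increases $f$ by
$$\frac{(z-1)^2-1}{2\kappa\|u_k\|^2}(1+O(\theta)),$$
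which exceeds (20). For a rising step, $\lambda<1/2$ and (17) show that the increase is at least $(4-o(1))\Delta_i>S_i$. In both cases, longer trials in the disc fail by convexity. For a jump, all longer trials are outside this disc.

*The antipodal disc.* Suppose that the trial point is at distance $\pi-d$ along the ray, so that its trial length is $\ell=2\cot(d/2)$. Since $f$ is even, its value there equals its value at distance $d$ behind $x_k$. By strong convexity, this is at least $f(x_k)+cd^2$ with $c>0$.

Acceptance would require both $cd^2\le S_k$ and $\delta\ell\le S_k\|u_k\|=O(1)$. For large $\|u_k\|$, the first inequality makes $\ell$ arbitrarily large, contradicting the second.

*Any other disc.* An acceptable trial then has $|\ell-2|\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Trials longer than a jump lie beyond this interval. The ray of an aiming step meets only $B_2$ among these discs, and (19) and (20) exclude acceptance there.

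For every other step, $\ell_k$ can range over an interval whose endpoints have ratio at least $\min\{1+\zeta/3,\,1.1\}$. We must avoid the intervals $\lambda^j[2-C\sqrt\varepsilon,\,2+C\sqrt\varepsilon]$. For small $\varepsilon$, these are disjoint and their endpoints have a smaller ratio. So they cannot cover the available range. This proves the first claim.

For the second claim, (4) gives

$$\alpha_k=\frac{\ell_k(1+\tau_{k-1})}{\|u_k\|\|g_k\|^2},\qquad k\ge1.$$

For a short step that follows a short step or a jump, this is $O(\theta_k^2)$. The remaining cases are jumps, rising steps, and steps immediately after a rising step. In those cases the numerator is bounded, by (12) and (17), and the denominator is large by construction. □

We can now state the first main result.

**Theorem 1** *Suppose that Assumption 1 holds. Use the Cayley retraction on $\mathrm{St}(3,1)$ with either transport of [18]. There is a joint diagonalization problem with a Morse objective, and a run of the method, such that*

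$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0<\limsup_{k\to\infty}\|\nabla f(x_k)\|.\tag{21}$$

*The run accumulates both at a nondegenerate local minimizer and at a noncritical point. For (DY) and (FR), such a run also exists for a coercive polynomial on $\mathbb R^2$. For (DY) with $c_2>1/3$, the steps can be taken to satisfy the strong Wolfe conditions.*

**Proof** The run of Section 3.4 accumulates at $z_1$ and visits the compact set $B_2\cap\{f\ge0\}$ infinitely often. So (11) gives (21) and a noncritical accumulation point.

For (DY) and (FR), every step satisfies (7) and $\tau_k\in[\tau_-,\tau_+]$. The required Wolfe conditions therefore hold, for both (9) and (10).

For (Z), replace $f$ by $Kf$ with $K>0$. This preserves the points $x_k$ and the outcome of (7) for every trial length, and it divides each $\alpha_k$ by $K$. By Lemma 4, we can choose $K$ so that all $\alpha_k\le\alpha_{\max}$ and $\alpha_0=\lambda^j\alpha_0^{\rm init}$ for some $j\ge0$.

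Since $\alpha_{\min}\le\lambda\alpha_{\max}$, for each $k\ge1$ some $\lambda^{-j}\alpha_k$ with $j\ge0$ lies in $[\alpha_{\min},\alpha_{\max}]$. Take it as $\alpha_k^{\rm init}$. By Lemma 4, backtracking returns exactly $\alpha_k$. □

**Remark 1** Conclusion (21) carries over to every $\mathrm{St}(n,p)$ with $n\ge p+2$. Pad the matrices $A_j$ with zeros, put $x_0$ in the first three entries of the first column, and use further coordinate vectors as the other columns. The Cayley transforms then act only on the first three coordinates, and the run is unchanged.

## 4 Convergence of the iterates in a general setting

We now allow an arbitrary manifold and retraction. A function is *Morse–Bott* if its critical set is locally a submanifold and its Hessian is nondegenerate in the normal directions. Saddle points are allowed.

**Assumption 2** *The function $f$ is smooth and Morse–Bott, and the level set $\{f\le f(x_0)\}$ is compact. The Ring–Wirth condition $\|\mathcal T_k\eta_k\|\le\|\eta_k\|$ holds for all $k$. The method is (Z) with $m=1$, or (DY).*

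**Remark 2** Both Cayley transports satisfy the Ring–Wirth condition [18]. The objective of the linear eigenvalue problem is Morse–Bott; see [7]. By Sard's theorem, the Procrustes objective $\|AX-B\|_F^2$ is Morse for almost every $B$ when $A$ has full column rank.

Set $w_0=1$ for (Z) and $w_0=1+c_2$ for (DY). Let $f_\infty=\lim f(x_k)$, and put

$$e_k=f(x_k)-f_\infty>0,\qquad t_k=\|u_k\|^2,\qquad a_k=\ell_k/\|u_k\|.$$

By (7) and Lemma 1,

$$e_k-e_{k+1}\ge\delta a_k,\qquad1-\sigma_k^2\le w_0(1+\sigma_k)+(1-r_k).\tag{22}$$

For (DY), the second inequality follows from $\sigma_k\ge-c_2$. For (Z), its right side is at least $1$ because $r_k\le1+\sigma_k$.

We need two lemmas. The first is essentially the argument for (2) in [4, 5, 18].

**Lemma 5** *Under Assumption 2, there are $C_1,c>0$ such that, for all $k$,*

$$1+\tau_k\le C_1a_kt_k,\qquad\max\{a_kt_k,\,a_{k+1}t_{k+1}\}\ge c.\tag{23}$$

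*Moreover, (2) holds.*

**Proof** We have $1+\tau_k=\langle g_{k+1},\mathcal T_ku_k\rangle-\langle g_k,u_k\rangle$ and $a_kt_k=\ell_k\|u_k\|$. For $\ell_k\le1$, the first bound follows from smoothness and compactness. For $\ell_k>1$, it follows from the Ring–Wirth condition and the boundedness of the gradients.

For (DY), the second bound follows from $1+\tau_k\ge1-c_2$.

For (Z), suppose first that a trial was rejected at iteration $k+1$. If $\ell_{k+1}/\lambda\le1$, Taylor's theorem bounds $\ell_{k+1}\|u_{k+1}\|$ below. Otherwise $\ell_{k+1}\|u_{k+1}\|\ge\lambda/\|g_{k+1}\|$. If no trial was rejected, (4) gives $a_{k+1}t_{k+1}\ge\alpha_{\min}/(1+\sigma_k)$. This suffices unless $\sigma_k>1$, in which case $\tau_k>1$ and $a_kt_k\ge2/C_1$.

If $\|g_k\|$ were bounded away from zero, (5) would give $t_k=O(k+1)$. Then (23) would give $\sum a_k=\infty$, contradicting (22). □

Thus the set $\mathcal C$ of critical points with value $f_\infty$ is nonempty. Let $d=\min\{1,\mathrm{dist}(\cdot,\mathcal C)\}$. By the Morse–Bott property and compactness, there is $C_0$ such that

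$$d^2\le C_0\|\nabla f\|^2\quad\text{and}\quad|f-f_\infty|\le C_0\|\nabla f\|^2\tag{24}$$

wherever $f$ is sufficiently close to $f_\infty$.

For $K\ge1$, choose a smooth function $h$ on $[0,\infty)$ with $0\le h(z)\le z$ and $|h'|\le1$, such that $h(z)=z$ for $z\le K$ and $h(z)=0$ for $z\ge3K$. For small $e>0$, define the smooth vector field

$$V_e=\tfrac12\sqrt e\;h(d/\sqrt e)\,\nabla d .$$

**Lemma 6** *Fix $K$ and $\rho>1$. As $e\to0$, the following hold uniformly.*

*(a) $\|V_e\|=O(\sqrt e)$ and $\|\partial_e(e^{\rho-1}V_e)\|=O(e^{\rho-3/2})$.*

*(b) $\langle V_e(x_{k+1}),\mathcal T_ku_k\rangle\le\langle V_e(x_k),u_k\rangle+(\frac12+o(1))a_kt_k$.*

*(c) Where $f-f_\infty=e$, we have $\langle\nabla f,V_e\rangle\ge0$ and*
$$e\le(1+o(1))\langle\nabla f,V_e\rangle+C_0K^{-2}\|\nabla f\|^2.$$

**Proof** Part (a) follows from the definition.

Put $z=d/\sqrt e$ and $\chi=h(z)/z\in[0,1]$, so that $V_e=\chi\nabla(d^2/4)$. Near $\mathcal C$, the operator $P=\mathrm{Hess}(d^2/2)$ satisfies $\|P\|\le1+O(d)$ and $P\nabla d=\nabla d$. The covariant derivative of $V_e$ is

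$$\tfrac12\big(\chi P+(h'-\chi)\nabla d\otimes\nabla d\big).$$

It has the eigenvalue $h'/2$ on $\nabla d$ and equals $\chi P/2$ on the orthogonal complement. Its norm is therefore at most $\frac12+O(\sqrt e)$.

If $\ell_k\le e^{1/4}$, the retraction curve has length $\ell_k(1+O(\ell_k))$, and $\mathcal T_k$ differs from parallel translation along it by $O(\ell_k)$. This gives (b). If $\ell_k>e^{1/4}$, both inner products in (b) are $O(\sqrt e\|u_k\|)=O(e^{1/4}a_kt_k)$, so (b) holds again.

Taylor expansion along the normal geodesics gives $\langle\nabla f,\nabla(d^2/4)\rangle=f-f_\infty+O(d^3)$. Where $f-f_\infty=e$, it follows that
$$\langle\nabla f,V_e\rangle=\chi\big(e+O(e^{3/2})\big)\ge0.$$
If $d\le K\sqrt e$, then $\chi=1$ and (c) holds. Otherwise $e\le d^2/K^2$, and (c) follows from (24). □

The proof of the second main result uses an energy with a position–momentum cross term. This is a familiar device for momentum methods; see, for example, [16].

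**Theorem 2** *Suppose that Assumption 2 holds. For every run and every $\rho>\max\{1,w_0/(2\delta)\}$,*

$$t_k=O(e_k^{-\rho}),\qquad e_k=O(k^{-1/(\rho-1)}).\tag{25}$$

*Suppose in addition that $\delta>1/4$ for (Z), or that $4c_1>1+c_2$ for (DY). Then $\sum_k\|\alpha_k\eta_k\|<\infty$, and $\{x_k\}$ converges to a critical point.*

**Proof** Choose $w_0<w_1<w_2<2\delta\rho$. Then choose $K$ so that $w_0C_0C_1/K^2<(w_2-w_1)/2$. Below, $C$ denotes constants independent of $k$. For large $k$, define

$$\Phi_k=e_k^{\rho}t_k+w_1e_k^{\rho-1}\langle V_{e_k}(x_k),u_k\rangle.$$

We show that $\Phi_k$ is bounded above. Drop the index $k$ and use primes for $k+1$. By (5), (22) and the Ring–Wirth condition,

$$t'\le rt+\frac{w_0(1+\sigma)+(1-r)}{\|g'\|^2}.$$

Multiply by $e'$, and use Lemma 6(c) and (24). For large $k$,

$$e't'\le re't+w_1(1+\sigma)\frac{\langle g',V_{e'}(x')\rangle}{\|g'\|^2}+\frac{w_0C_0}{K^2}(1+\sigma)+C_0(1-r).$$

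By (4), adding $w_1\langle V_{e'}(x'),u'\rangle$ replaces the second term on the right by $rw_1\langle V_{e'}(x'),\mathcal Tu\rangle$. By (23),
$$1+\sigma=(1-r)+r(1+\tau)\le(1-r)+rC_1at.$$
Lemma 6(b) and the choice of $K$ now give

$$e't'+w_1\langle V_{e'}(x'),u'\rangle\le r\left[e't+\tfrac12w_2at+w_1\langle V_{e'}(x),u\rangle\right]+C(1-r).\tag{26}$$

Put $D=e^\rho-e'^\rho$ and $q=w_2/(2\delta\rho)<1$. By convexity and (22),
$$D\ge\rho e'^{\rho-1}(e-e')\ge\rho\delta e'^{\rho-1}a.$$
By Lemma 6(a),

$$\|e'^{\rho-1}V_{e'}(x)-e^{\rho-1}V_e(x)\|\le C\big(e^{\rho-1/2}-e'^{\rho-1/2}\big)\le CD/\sqrt e .$$

Multiplying (26) by $e'^{\rho-1}$, we obtain

$$\Phi'\le r\left[\Phi-(1-q)Dt+CD\sqrt{t/e}\,\right]+C(1-r).\tag{27}$$

If $et\ge C^2/(1-q)^2$, the bracket is at most $\Phi$. Otherwise $et$ is bounded, so both $\Phi$ and $D\sqrt{t/e}$ are $O(e^{\rho-1})$. Since $r\in[0,1]$, (27) gives $\Phi'\le\max\{\Phi,C'\}$ for a fixed $C'$ in either case. Hence $\Phi_k$ is bounded above.

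With $y_k=e_k^{\rho/2}\sqrt{t_k}$, Lemma 6(a) gives $\Phi_k\ge y_k^2-Cy_k$. So $y_k$ is bounded, which is the first part of (25).

By (22) and (23), at least one of any two consecutive indices satisfies $e_k-e_{k+1}\ge c'e_k^\rho$, with a fixed $c'>0$. For such an index, $e_{k+1}^{1-\rho}\ge e_k^{1-\rho}+c'(\rho-1)$. Since $e_k$ is decreasing, the second part of (25) follows.

The additional hypothesis says that $w_0/(2\delta)<2$, so we may take $\rho<2$. Then

$$\sum_k\ell_k=\sum_ka_k\sqrt{t_k}\le C\sum_k(e_k-e_{k+1})e_k^{-\rho/2}\le C\int_0^{e_0}z^{-\rho/2}\,dz<\infty.$$

Since $\mathrm{dist}(x_k,x_{k+1})=O(\ell_k)$ for small $\ell_k$, the iterates converge. Their limit is critical by (2). □

For (DY), the Morse–Bott hypothesis cannot be dropped, whatever the Wolfe constants. The next proof prescribes the iterates and then interpolates, as in [11].

**Proposition 1** *There is a coercive $C^\infty$ function on $\mathbb R^2$ and a run common to (DY) and (FR), for all their admissible $c_1,c_2$, with $\tau_k=0$ for all $k$ and $\|g_k\|=1$ infinitely often.*

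**Proof** When all $\tau_k=0$, the two methods coincide. By (6), any sequence with $u_0\ne0$ and $0\ne u_{k+1}-u_k\perp u_k$ arises from the gradients
$$g_0=-\frac{u_0}{\|u_0\|^2},\qquad g_{k+1}=-\frac{u_{k+1}-u_k}{\|u_{k+1}-u_k\|^2}.$$

Take $U_0$ large. Given $u_{7j}=(U_j,0)$, set $u_{7j+1}=(U_j,-1)$, so that $g_{7j+1}=(0,1)$. Give $u_{7j+2},\dots,u_{7j+7}$ the polar angles $-\pi/3,-2\pi/3,\dots,-2\pi$, with lengths determined by orthogonality. Then $U_{j+1}\ge32U_j$, and the remaining gradients decay geometrically. Prescribe the values $f_k=U_0^{-1/2}(2/3)^k$.

Let $b_j=1+1/(j+1)$, and let $P_j$ be the hexagon with vertices
$$(\pm b_j,0),\qquad\big(\pm(b_j+\tfrac12),-\tfrac{\sqrt3}2\big),\qquad(\pm b_j,-\sqrt3).$$
Define the iterates as follows.

- The point $x_{7j}$ has height $f_{7j+1}$ and lies on the line of the upper left side of $P_j$.
- We set $x_{7j+1}=(0,f_{7j+1})$.
- The point $x_{7j+2}$ is where the ray from $x_{7j+1}$ meets the line of the upper right side of $P_j$.
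- The next four points are the right and lower right vertices of $P_j$, and the lower left and left vertices of $P_{j+1}$.

Each $x_{k+1}-x_k$ is a positive multiple of $u_k$ and has bounded length. Since $32^{1/7}>3/2$, we have $f_k-f_{k+1}\ge\ell_k/\|u_k\|$ for large $U_0$. So (7) holds for every $c_1<1$.

Take a smooth coercive function that equals the second coordinate near the origin and vanishes on a neighborhood of the closure of the set of vertices. It has the prescribed value and gradient at each $x_{7j+1}$.

The other iterates are centers of disjoint discs of radius $c(k+1)^{-2}$ within that neighborhood. On each disc, add the affine function with value $f_k$ and gradient $g_k$ at $x_k$, multiplied by a rescaled cutoff. The data decay geometrically and the radii only polynomially, so the sum is $C^\infty$. □

## 5 Conclusions

The lower limit in the convergence theorems of Al-Baali, Dai and Yuan, and Zhu cannot be replaced by a limit. Noncritical accumulation points occur for polynomial objectives, including a joint diagonalization problem on the Stiefel manifold.

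On Morse–Bott functions with nonexpansive transports, the line search constants decide whether convergence of the iterates is guaranteed. The threshold is $\delta=1/4$ for the monotone form of Zhu's method with $\lambda<1/2$ and $\alpha_{\min}\le\lambda\alpha_{\max}$. It is $4c_1=1+c_2$ for the Dai–Yuan method with Wolfe steps.

We have not settled the two boundary cases, the case $m\ge2$ with $\delta\ge1/4$, or the exact thresholds under the strong Wolfe conditions. Our counterexample for Zhu's method uses $\beta=\beta^{\rm D}$. It does not cover the smaller choice $\min\{\beta^{\rm D},\beta^{\rm FR}\}$ used in the experiments of [18], although Theorem 2 does cover that choice when $m=1$.
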